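# Belief Aggregation with a Deadline: Efficiency and Parity with Two Forward-Looking Traders

Claude

*Autonomous unpublished manuscript*

**Abstract** Two forward-looking traders, whose preferences and beliefs are commonly known, take turns trading with a cost function based market maker for $T$ periods. We show that if there are no wealth effects and positions lie in compact convex sets, every Markov perfect equilibrium realizes the maximal surplus up to an error of order $1/T$. This holds for any number of securities, any convex cost function with Lipschitz prices, and any continuous valuations, concave or not. The rate is sharp. With one security, concave valuations and a strictly convex cost function, the bound holds in every pure subgame perfect equilibrium, and the closing price converges to the competitive price. Payoffs then converge along even horizons and along odd horizons, but the two limits can differ. We compute them in quadratic markets. For expected utility traders with finite budgets in a binary market, we prove two results that are uniform over long horizons. If beliefs are near the initial price, the closing price is, to first order, a weighted average of beliefs. In a symmetric logarithmic market with nearly opposite beliefs, it alternates with the parity of $T$ between two values that can be arbitrarily close to 0 and 1. For $n\ge3$ traders we solve the quadratic market with a common risk parameter and random order, where the expected loss has order $T^{-2(n-1)/n}$.

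**Keywords** Prediction markets · Automated market makers · Strategic trading · Backward induction

## 1 Introduction

A prediction market is useful to the extent that its closing price can be interpreted. When the market is run by an automated market maker (Hanson 2003; Abernethy et al. 2013) and traders hold heterogeneous priors, the standard interpretations assume myopia: each trader treats every visit to the market as his last. But a trader who knows that he will return has other options. He can delay, split his order, or push the price in order to provoke a response from which he later profits.

Sethi and Vaughan (2016), who proved that myopic trading converges, raised this issue in their conclusion. They noted that the finite game with complete information can be solved by backward induction. They also reported that its numerical solution is very unstable: with two traders, one more period can change the entire course of trade. This leaves it unclear whether a long horizon leads anywhere. Gains from trade might go unrealized while each trader waits for the other, and the price might never settle.

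In this paper we separate what is stable in this game from what is not. Without wealth effects, the total surplus is stable and converges to its maximum. The division of that surplus can depend on who moves last, however remote the deadline. With wealth effects, this dependence can pass into the price itself.

Our main result, Theorem 1, concerns two traders with position limits and no wealth effects. This class includes exponential utility and convex risk measures. Every Markov perfect equilibrium loses at most $O(1/T)$ of the maximal surplus, with an explicit constant. The traders make no offers to each other and have no means of commitment. The bound does not require concave valuations, so foresight finds the global optimum even where myopic traders never trade. With a single security, concave valuations and a strictly convex cost function, the Markov restriction can be dropped, and the closing price is within $O(T^{-1/2})$ of the competitive price.

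We then solve the quadratic market in closed form. The solution shows that both rates are sharp, and that the last mover keeps an advantage given by a ratio of Gamma functions. When risk aversion is equal, adding one period moves all but the last few prices to the opposite side of the competitive price. This gives an exact counterpart of the reported instability.

In the finite budget model of Sethi and Vaughan we treat two regimes. Under small disagreement, every equilibrium of every sufficiently long game closes near a weighted average of beliefs (Theorem 2). Under strong disagreement in a symmetric logarithmic market, the closing price does not converge as the horizon grows (Theorem 3). We do not prove efficiency for arbitrary beliefs in that model. For more than two traders, our result is confined to the quadratic market with a common risk parameter and random order (Theorem 4).

Two bodies of work on market makers are closely related. The first assumes myopia. Frongillo and Reid (2015) and Dudík et al. (2017) obtain convergence rates without wealth effects, and Gao et al. (2025) prove convergence to a Pareto optimum for general concave preferences. Huang et al. (2026) study two agents who alternate myopic trades with a constant function market maker, and identify first mover effects. The second allows foresight but assumes a common prior and infinitely many trades (Ostrovsky 2012; Iyer et al. 2014). There the question is whether private information is revealed.

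Also related are the dynamic double auctions of Vayanos (1999) and Rostek and Weretka (2015), where large traders with exponential utility and normal risks trade gradually in linear equilibria. Dutta and Siconolfi (2017) obtain efficiency in alternating move games when players can commit to transfers one period ahead, while Gomes and Jehiel (2005) show that inefficiency can persist under spot contracting. Our main proof borrows two familiar ideas. One is that splitting an order reduces price impact (Kyle 1985). The other is that a buyer who pays his rivals' marginal valuation for each increment internalizes their surplus (Ausubel 2006).

## 2 The Model

There are $n$ traders and $d$ securities. Trader $i$ starts with cash $y_i$ and no securities, and holds the portfolio $(y_{i,t},z_{i,t})\in\mathbb R\times\mathbb R^d$ after period $t$. The market maker has a convex, differentiable cost function $C$ with $C(0)=0$. The market state is $q_t=\sum_i z_{i,t}$, and the price is $\pi_t=\nabla C(q_t)$. In each period $t=1,\dots,T$, one trader revises his position and pays $C(q_t)-C(q_{t-1})$. Hence

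$$\sum_i y_{i,t}+C\Big(\sum_i z_{i,t}\Big)=\sum_i y_i. \tag{1}$$

Preferences, beliefs, the horizon and all past trades are commonly known. Traders care only about their final portfolios. By an *equilibrium* we mean a subgame perfect equilibrium in pure strategies. Except in Section 7.3 there are two traders, with trader 1 moving in odd periods and trader 2 in even periods. In each period we call one the *mover* and the other the *waiting trader*.

We use two alternative specifications.

**Assumption 1** (No wealth effects) Trader $i$ must keep his position in a compact convex set $Z_i$ containing 0, and his cash is unconstrained. His payoff is $y_{i,T}-y_i+v_i(z_{i,T})$, where $v_i$ is continuous. The map $\nabla C$ is $\kappa$-Lipschitz.

For instance, $v_i$ may be the certainty equivalent of a trader with exponential utility and any belief. Define the surplus

$$W(z_1,z_2)=v_1(z_1)+v_2(z_2)-C(z_1+z_2).$$

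Let $(z_1^*,z_2^*)$ maximize $W$, with value $W^*$, and let $\pi^*=\nabla C(z_1^*+z_2^*)$. If the $v_i$ are concave, then $z_i^*$ is a demand of trader $i$ at the fixed price $\pi^*$, so $\pi^*$ is the competitive price. Let $R$ be the diameter of the set of attainable prices. In a binary market $R\le1$.

Under Assumption 1, the mover's preferences over continuations depend only on the period and the waiting trader's position. An equilibrium is *Markov* if strategies depend only on these variables (Maskin and Tirole 2001).

The second specification is essentially that of Sethi and Vaughan (2016).

**Assumption 2** (Finite budgets) A single security pays $\omega\in\{0,1\}$. The cost function is twice continuously differentiable, with $0<C'<1$, $C''>0$ and bounded loss. Portfolios must satisfy $y_{i,t}\ge0$ and $y_{i,t}+z_{i,t}\ge0$, and $y_i>0$. Trader $i$ assigns probability $p_i\in(0,1)$ to $\omega=1$ and maximizes expected utility. His utility $u_i$ is twice continuously differentiable on $(0,\infty)$, with $u_i'>0>u_i''$, and $u_i(0)$ is its possibly infinite limit at zero.

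Here we measure a trader's payoff by his final certainty equivalent minus $y_i$, and we write $p_0=C'(0)$. Payoffs are continuous, and the feasible moves form compact sets that vary continuously with the history. Finite horizon games of perfect information with these properties have an equilibrium (Harris 1985). The leading cost function is the logarithmic market scoring rule (LMSR),

$$C(q)=b\log\big(1-p_0+p_0e^{q/b}\big).$$

## 3 Examples

The *quadratic market* has one security, no position limits, and payoffs as in Assumption 1, with

$$C(q)=p_0q+\tfrac12\lambda q^2,\qquad v_i(z)=p_iz-\tfrac12\gamma_iz^2,\qquad \lambda,\gamma_i>0. \tag{2}$$

It describes traders with exponential utility who disagree about the mean of a normal variable (Abernethy et al. 2014). Set

$$\xi_i=\sqrt{\gamma_i+\lambda}\,(z_i-z_i^*),\qquad c=\frac{\lambda}{\sqrt{(\gamma_1+\lambda)(\gamma_2+\lambda)}},\qquad \mu=\frac{c^2}{1-c^2},$$

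and let $H=\frac12(\gamma_2+\lambda)(z_2^*)^2$. Proofs of this and all later results are collected in the Appendix.

**Proposition 1** *The two-trader quadratic market has a unique equilibrium. With $s$ periods left, the mover sets his own $\xi$ equal to $-a_s$ times that of the waiting trader, where*

$$a_1=c,\qquad a_sa_{s+1}=\frac{s-1+\mu}{s+\mu}.$$

*The odd terms of this sequence increase to*

$$a=c\,\frac{\Gamma(\mu/2)\,\Gamma(\mu/2+1)}{\Gamma((\mu+1)/2)^2}>1,$$

*and the even terms increase to $1/a$. Trader 2 receives $(1-c/a_{T+1})H$, and the surplus lost is $ca_TH/(T-1+\mu)$.*

Myopic traders use the slope $c$ in every period, so their loss falls geometrically. Under foresight it falls only as $1/T$.

*Example 1* Let $\gamma_1=\gamma_2=\lambda$ and $p_1-p_0=p_0-p_2\neq0$. Then $c=1/2$, $a\approx1.408$ and $H=W^*$. The maximal surplus is divided as follows.

| $T$ | 2 | 3 | 4 | 5 | large, even | large, odd |
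|---|---|---|---|---|---|---|
| Trader 1 | 0.250 | 0.571 | 0.306 | 0.628 | 0.355 | 0.704 |
| Trader 2 | 0.563 | 0.184 | 0.602 | 0.227 | 0.645 | 0.296 |
| Lost | 0.188 | 0.245 | 0.092 | 0.145 | 0 | 0 |

One extra period can increase the loss, but two extra periods help both traders. The next example shows that foresight can also create trade.

*Example 2* Let $Z_1=[0,1]$, $Z_2=[-1,0]$, $C(q)=q/2+q^2/4$ and $v_i(z)=z/2+z^2/8$. Any first trade is unprofitable taken alone, so myopic traders never move. Yet $W^*=1/4$, attained at $(1,-1)$. Theorem 1 below shows that Markov equilibria approach this value.

## 4 Payoff Bounds

By (1), the set of portfolios that the mover can reach depends only on the portfolio of the waiting trader. A subgame is therefore described by the number $s\ge1$ of periods left, the identity $i$ of the waiting trader, and his portfolio $x$. Let $\ell^i_s(x)$ be the infimum of his equilibrium payoffs in this subgame.

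**Lemma 1** *Under either assumption, $\ell^i_{s+2}(x)\ge\ell^i_s(x)$. Suppose that $T\ge T_0\ge2$ and $T-T_0$ is even. Then in every equilibrium of the $T$-period game, trader 2 receives at least $\ell^2_{T_0}(y_2,0)$, and trader 1 receives at least $\ell^1_{T_0-1}(x)$ for each portfolio $x$ that he can reach in period 1.*

A trader who passes erases the effect of his opponent's last move, since that move is about to be revised. He can thus shorten the game by two periods at will.

Under Assumption 1 we can say more. Fix a Markov equilibrium. Let $\sigma_s(z)$ be the position chosen with $s$ periods left when the waiting trader holds $z$. Let $G_s(z)$ be the waiting trader's final valuation minus his future payments. Thus $G_0$ is the valuation of the last mover, and $G_1$ is that of the other trader. The corresponding quantity for the mover is the current value of $C$ plus

$$F_s(z)=\max_{z'}\,\{G_{s-1}(z')-C(z+z')\}, \tag{3}$$

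and the maximum is attained at $\sigma_s(z)$. For $s\ge2$,

$$G_s(z)=C(z+\sigma_s(z))+F_{s-1}(\sigma_s(z)). \tag{4}$$

The sum $W_s(z)=F_s(z)+G_s(z)$ is the surplus at the close of the market.

**Lemma 2** *Let $s\ge3$, and let $z$ and $z+\Delta$ be feasible positions for the waiting trader. Write $q=z+\sigma_s(z)$ and $q'=z+\Delta+\sigma_{s-2}(z+\Delta)$. Then*

$$G_s(z)\ge G_{s-2}(z+\Delta)-[C(q+\Delta)-C(q)],$$

$$F_s(z)\ge F_{s-2}(z+\Delta)+[C(q')-C(q'-\Delta)].$$

*Moreover, $G_s$ is at least the waiting trader's valuation for every $s\ge0$.*

The first inequality says that the waiting trader can buy $\Delta$ at the price his opponent leaves behind. The second says that such a purchase lowers the opponent's value by at least the market value of $\Delta$, up to price impact. The two bracketed terms enter with opposite signs, which drives the next result.

## 5 Convergence

Call a Markov equilibrium *canonical* if an indifferent mover always chooses a position with the greatest final surplus.

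**Lemma 3** *Under Assumption 1 a canonical equilibrium exists. Suppose in addition that $d=1$, the $v_i$ are concave, and $C$ is strictly convex. Then every equilibrium has the payoffs of some Markov equilibrium, and gives trader 1 his canonical payoff.*

History could matter only through the way ties are broken. With one security, a trader can secure the favorable resolution of a tie by shading his position slightly toward its efficient level.

We can now state the main result.

**Theorem 1** *Suppose that there are two traders, Assumption 1 holds, and $T\ge3$. Every Markov equilibrium satisfies*

$$W^*-W(z_{1,T},z_{2,T})\le\frac{R\,\|z_2^*\|+\kappa\,\|z_2^*\|^2}{\lfloor (T-1)/2\rfloor}. \tag{5}$$

*If the $v_i$ are concave, then $\|\pi_T-\pi^*\|^2$ is at most $2\kappa$ times the right side of (5). If also $d=1$ and $C$ is strictly convex, both bounds hold in every equilibrium.*

The proof does not describe equilibrium play, which may be discontinuous. It considers a deviation in which trader 2 acquires $z_2^*$ in equal installments. We do not know what prices he would meet. By Lemma 2, however, the same prices appear with the opposite sign in the bound on trader 1's value. When the bounds are added, every price cancels except the first and the last. What remains is the price impact of the installments, which is of order $1/T$.

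Neither rate can be improved. In the quadratic market, fix the parity of $T$. Restrict the last mover to $|\xi|\le aL$ and the other trader to $|\xi|\le L$, with $L$ large enough to include the initial positions. Assumption 1 now holds, and by Proposition 1 the limits never exclude an equilibrium choice. If $z_2^*\ne0$, the loss has exact order $1/T$. Since the last move has slope $c$, the squared price error is a fixed positive multiple of the loss.

## 6 Limiting Payoffs

Theorem 1 identifies the limiting total. Its division settles down too, but only along horizons of a given parity.

**Proposition 2** *Under Assumption 1, canonical equilibrium payoffs converge along even horizons and along odd horizons, and each pair of limits sums to $W^*$. Under the additional conditions of Lemma 3, all equilibria have these limits.*

In the quadratic market, Proposition 1 gives the limits explicitly:

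$$V_2^{\rm even}=(1-c/a)H,\qquad V_2^{\rm odd}=(1-ca)H,\qquad V_1=W^*-V_2. \tag{6}$$

The last move is worth $c(a-1/a)H$, which is positive whenever $z_2^*\neq0$.

The price path shows how this advantage is collected. Suppose that $\gamma_1=\gamma_2$ and trader 2 is a seller, so that $z_2^*<0$. After the first trade, $\xi_2>0>\xi_1$ throughout. The gap $\pi_t-\pi^*$ is a positive multiple of $(1-a_s)$ times the waiting trader's $\xi$, where $s=T-t+1$. Now $a_s<1$ for all even $s$, and $a_s>1$ for all large odd $s$. So, apart from a bounded number of final periods, the price is above $\pi^*$ at every date when $T$ is even, and below it at every date when $T$ is odd.

## 7 Limiting Prices

With finite budgets, a transfer between traders changes their demands, so the last mover's advantage can affect the forecast. We examine two regimes under Assumption 2, and then a market with more traders.

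### 7.1 Small Disagreement

Fix budgets, utilities and the cost function, and let $p_i=p_0+\delta\theta_i$. Define

$$\lambda=C''(0),\qquad \gamma_i=-p_0(1-p_0)\frac{u_i''(y_i)}{u_i'(y_i)}.$$

Let $V_i^{\rm even}$ and $V_i^{\rm odd}$ be the payoffs (6) of the quadratic market with these parameters, initial price 0, and beliefs $\theta_i$.

**Theorem 2** *Suppose that there are two traders and Assumption 2 holds. Fix $\theta_1,\theta_2$ and $\varepsilon>0$. There exist $\delta_0>0$ and $T_0$ such that, for all $0<\delta<\delta_0$ and all $T\ge T_0$, every equilibrium satisfies*

$$\left|\pi_T-\frac{p_0/\lambda+p_1/\gamma_1+p_2/\gamma_2}{1/\lambda+1/\gamma_1+1/\gamma_2}\right|\le\varepsilon\delta. \tag{7}$$

*Moreover, trader $i$'s payoff is within $\varepsilon\delta^2$ of $\delta^2V_i^{\rm even}$ or $\delta^2V_i^{\rm odd}$, according to the parity of $T$.*

The point is that $\delta_0$ does not depend on $T$. A quadratic approximation is accurate for any fixed horizon, but its errors could accumulate under backward induction. Lemma 1 allows us to use the approximation at one horizon of each parity and carry the resulting guarantees to all longer games.

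With log utility and the LMSR, the average in (7) is

$$\frac{bp_0+y_1p_1+y_2p_2}{b+y_1+y_2}.$$

This is the budget-weighted average that Sethi and Vaughan (2016) proposed for myopic traders, except that the market maker's weight is $b$ rather than its worst-case loss.

### 7.2 Strong Disagreement

When beliefs are far apart, there need be no formula for the closing price that ignores the horizon.

**Theorem 3** *Suppose that there are two traders and Assumption 2 holds, with the LMSR, $p_0=1/2$ and $y_1=y_2=y$. Let $\nu=e^{-y/b}$, $p_1=1-\eta$ and $p_2=\eta$. For every $\varepsilon>0$ there exists $\eta_0>0$ such that, for all $0<\eta<\eta_0$ and all $T\ge2$, the closing price in every equilibrium is within $\varepsilon$ of*

$$\frac{\nu(2-\nu)}2<\frac12\quad\text{if $T$ is even},\qquad\qquad 1-\frac{\nu(2-\nu^2)}{2(2-\nu)}>\frac12\quad\text{if $T$ is odd}.$$

If $y=b$, these prices are about 0.30 and 0.79. If $y=5b$, they are about 0.007 and 0.997.

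In the two-period game, each trader stakes almost everything on his favored state. In the three-period game, the optimist first sells. This worsens the terms of the pessimist's only trade, and the optimist then reverses his position. Both outcomes are nearly Pareto optimal, so Lemma 1 leaves longer games no room to differ from them.

### 7.3 Many Traders

With three or more traders, passing no longer erases the moves of others, and the proof of Theorem 1 does not apply. One case can nevertheless be solved.

Consider the quadratic market (2) with $n\ge3$ traders, arbitrary beliefs, and $\gamma_i=\gamma$. Each period's mover is drawn uniformly and independently. Traders maximize the expectation over these draws of valuation minus payments. Let $z^*$ maximize total surplus, and let $q^*=\sum_iz_i^*$.

**Theorem 4** *This game has a unique equilibrium. For fixed parameters, trader $i$'s expected payoff is*

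$$\frac{\gamma (z_i^*)^2}{2}+\frac{\lambda (q^*)^2}{2n}+O(1/T).$$

*If $z^*\ne0$, the expected loss of surplus lies between two positive multiples of $T^{-2(n-1)/n}$.*

The first term is what trader $i$ would earn as a price taker at the competitive price. The second is an equal share of the market maker's loss, valued at that price. Convergence is again polynomial, with an exponent that rises toward 2 as traders are added.

## 8 Conclusions

For two traders with position limits and no wealth effects, an automated market maker exhausts the gains from trade in every Markov equilibrium as the horizon grows. The instability of backward induction is real, but in this setting its lasting effects are on transfers and on the price path. With finite budgets and strong disagreement it reaches the closing price, and a longer market does not cure it.

Two questions remain open. The first is whether efficiency holds under Assumption 2 for arbitrary beliefs. There the small cash cost of each installment can change the opponent's later behavior, so the cancellation behind Theorem 1 is no longer exact. The second is whether Theorem 1 extends to three or more traders with general valuations. This would require a bound on the sum of the rivals' values, which no single rival maximizes.

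## Appendix

*Proof of Proposition 1* Write $D=W^*-W=\frac12(\xi_1^2+\xi_2^2+2c\xi_1\xi_2)$. A trade raises the mover's valuation net of payment by exactly the fall in $D$.

We show by induction that, with $s$ periods left, a waiting trader at $\xi$ has future gains $\frac12g_s\xi^2$ with $g_s<1$. Clearly $g_0=g_1=0$. The mover chooses $\xi'$ to maximize $\frac12g_{s-1}\xi'^2-D(\xi,\xi')$, which is strictly concave. So $\xi'=-a_s\xi$ with $a_s=c/(1-g_{s-1})$. His future gains are the current $D$ minus $\frac12(1-ca_s)\xi^2$. For $s\ge2$, applying this formula in the following period gives

$$g_s=(1+a_s^2-2ca_s)-(1-ca_{s-1})a_s^2=1-ca_s(2-a_{s-1}a_s).$$

With $r_s=a_sa_{s+1}$, this reads $r_s=1/(2-r_{s-1})$, and $r_1=c^2$. Hence $r_s=(s-1+\mu)/(s+\mu)\in(0,1)$, and $g_s<1$ at each step.

Trader 2 receives $g_TH=(1-c/a_{T+1})H$, and trader 1 receives $W^*-(1-ca_T)H$. The loss is therefore $ca_T(1/r_T-1)H$, as claimed.

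Finally,

$$\frac{a_{s+2}}{a_s}=\frac{r_{s+1}}{r_s}=\frac{(s+\mu)^2}{(s+\mu-1)(s+\mu+1)}>1.$$

Euler's product for the Gamma function gives the stated limit of the odd terms. Since $r_s\to1$, the even terms tend to $1/a$. The displayed ratio is strictly decreasing in $s$, and $a_1=a_2$, so $a>1/a$. □

*Proof of Lemma 1* Suppose that trader $i$ waits with portfolio $x$ and $s+2$ periods left. Whatever his opponent does, he can keep $x$ on his next turn. Play then enters the subgame $(s,i,x)$, where it is an equilibrium, so he receives at least $\ell_s^i(x)$. The other claims follow by iteration, applied to trader 2 at the start and to trader 1 after a first move to $x$. □

*Proof of Lemma 2* Substituting (3) into (4), with the choice $z+\Delta$, gives the first inequality for all $s\ge2$. Taking $\Delta=0$ gives $G_s\ge G_{s-2}$. Since $G_0$ and $G_1$ are the valuations, the last claim follows.

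For $s\ge3$, use the choice $z'=\sigma_{s-2}(z+\Delta)$ in (3):

$$F_s(z)\ge G_{s-1}(z')-C(q'-\Delta)\ge G_{s-3}(z')-C(q'-\Delta)=F_{s-2}(z+\Delta)+C(q')-C(q'-\Delta).\qquad\square$$

*Proof of Lemma 3* Let $M_s(z)$ be the set of maximizers in (3). The functions $G_0$, $G_1$, $F_1$ and $W_1$ are continuous. Let $s\ge2$, and suppose that $G_{s-1}$ and $W_{s-1}$ are bounded and upper semicontinuous. Then $M_s(z)$ is nonempty and compact. The function $F_s$ is continuous, because $C$ is uniformly continuous on $Z_1+Z_2$. It follows that $M_s$ has a closed graph. Hence

$$W_s(z)=\max\{W_{s-1}(z'):z'\in M_s(z)\}$$

is attained, bounded and upper semicontinuous. The same then holds for $G_s=W_s-F_s$. This constructs a canonical equilibrium. Its values depend only on $s$ and on who moves last.

Now impose the additional conditions, and let $F_s,G_s,W_s$ be the canonical values. Let $i$ be the waiting trader and $j$ the mover. We measure payoffs without the terms fixed by past trades. We claim that in every equilibrium of a subgame $(s,z)$, the mover receives $F_s(z)$, and the final surplus $w$ satisfies

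1. $w\le W_s(z)$;
2. $w=W^*$ if $z=z_i^*$;
3. $w\ge W_s(\tilde z)$ if $z$ lies strictly between $z_i^*$ and $\tilde z$.

Applied to the canonical equilibrium, the claim implies that $W_s$ is nonincreasing as one moves away from $z_i^*$ on either side. For $s=1$ the claim holds because $w=W_1(z)$, and $W_1$ is concave with a maximum at $z_i^*$.

Assume the claim for $s-1$. If the mover chooses $z'$ and the final surplus is $w$, he receives

$$w-F_{s-1}(z')-C(z+z')\le G_{s-1}(z')-C(z+z')\le F_s(z). \tag{8}$$

Take any $\hat z\in M_s(z)$. If $\hat z=z_j^*$, choosing it yields $F_s(z)$ by property 2. Otherwise he can choose a point strictly between $z_j^*$ and $\hat z$, arbitrarily close to $\hat z$. By property 3 and the continuity of $F_{s-1}$, this yields a payoff arbitrarily close to $F_s(z)$. So equality holds throughout (8) in equilibrium. That is,

$$z'\in M_s(z)\quad\text{and}\quad w=W_{s-1}(z'). \tag{9}$$

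This gives the mover's payoff and property 1.

If $z=z_i^*$, the two traders can secure $v_i(z_i^*)$ and $v_j(z_j^*)-C(z_1^*+z_2^*)$. These sum to $W^*$, so both guarantees are tight. This gives property 2 and shows that $z_j^*\in M_s(z_i^*)$.

Next let $z<\tilde z$, $z'\in M_s(z)$ and $\tilde z'\in M_s(\tilde z)$. Adding the two optimality inequalities gives

$$C(z+z')+C(\tilde z+\tilde z')\le C(z+\tilde z')+C(\tilde z+z').$$

By strict convexity, $\tilde z'\le z'$. Thus $z_i^*<z<\tilde z$ implies $z_j^*\ge z'\ge\tilde z'$, and so $W_{s-1}(z')\ge W_{s-1}(\tilde z')$. With (9), this gives property 3 on one side of $z_i^*$. The other side is symmetric.

Finally, apply (9) at $s=T$ and $z=0$. The given equilibrium has the same payoffs as the Markov equilibrium that begins with the same trade and continues canonically. □

*Proof of Theorem 1* Let $J=\lfloor(T-1)/2\rfloor$ and $\Delta=z_2^*/J$. For $j=0,\dots,J$, define

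$$s_j=T-2j,\qquad w_j=W_{s_j}(j\Delta),\qquad \hat q_j=j\Delta+\sigma_{s_j}(j\Delta).$$

With $s_j\ge1$ periods left, trader 2 is waiting. Each $j\Delta$ lies in $Z_2$ by convexity. For $j<J$, adding the inequalities of Lemma 2 gives

$$w_j\ge w_{j+1}-[C(\hat q_j+\Delta)-C(\hat q_j)]+[C(\hat q_{j+1})-C(\hat q_{j+1}-\Delta)].$$

Since $\nabla C$ is $\kappa$-Lipschitz,

$$w_j\ge w_{j+1}+\big(\nabla C(\hat q_{j+1})-\nabla C(\hat q_j)\big)\cdot\Delta-\kappa\|\Delta\|^2 .$$

Summing over $j$,

$$w_0\ge w_J+\big(\nabla C(\hat q_J)-\nabla C(\hat q_0)\big)\cdot\Delta-J\kappa\|\Delta\|^2\ge w_J-\frac{R\|z_2^*\|+\kappa\|z_2^*\|^2}{J}.$$

By the last claim of Lemma 2, $G_{s_J}(z_2^*)\ge v_2(z_2^*)$ and $F_{s_J}(z_2^*)\ge v_1(z_1^*)-C(z_1^*+z_2^*)$. Hence $w_J\ge W^*$. As $w_0$ is the equilibrium surplus, (5) follows.

If the $v_i$ are concave, then $z_i^*$ maximizes $v_i(z)-\pi^*\cdot z$ on $Z_i$. Writing $q^*=z_1^*+z_2^*$, we obtain

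$$W^*-W(z_{1,T},z_{2,T})\ge C(q_T)-C(q^*)-\pi^*\cdot(q_T-q^*)\ge\frac{\|\pi_T-\pi^*\|^2}{2\kappa}.$$

The last step is the standard inequality for convex functions with Lipschitz gradient. Lemma 3 extends both bounds to all equilibria under the stated conditions. □

*Proof of Proposition 2* Fixing the parity of $T$ fixes the last mover. Trader 1's canonical payoff $F_T(0)$ is then nondecreasing in $T$, by Lemma 2 with $\Delta=0$. It is at most $W^*-v_2(0)$, so it converges. By Theorem 1 the sum of the payoffs tends to $W^*$. The second claim follows from Lemma 3. □

*Proof of Theorem 2* Represent a portfolio $(y,z)$ of trader $i$ by $(m,\zeta)$, where $z=\delta\zeta$ and $y+p_0z=y_i+\delta^2m$. Then (1) becomes

$$m_1+m_2+C_\delta(\zeta_1+\zeta_2)=0,\qquad C_\delta(\zeta)=\frac{C(\delta\zeta)-p_0\delta\zeta}{\delta^2}\ge0 .$$

Let $U_i^\delta(m,\zeta)$ be the payoff divided by $\delta^2$. By Taylor's theorem, as $\delta\to0$,

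$$C_\delta(\zeta)\to\tfrac12\lambda\zeta^2,\qquad U_i^\delta(m,\zeta)\to m+\theta_i\zeta-\tfrac12\gamma_i\zeta^2, \tag{10}$$

uniformly on bounded sets. In this proof $W$, $W^*$, $F_s$ and $G_s$ refer to the limiting quadratic market.

*Step 1. For each $K$, feasible allocations with $U_1^\delta,U_2^\delta\ge-K$ have bounded $(m_i,\zeta_i)$, uniformly for small $\delta$.*

Bounded loss places all feasible wealth levels in a fixed interval $[0,\bar w]$. For small $\delta$, trader $i$ has wealth at least $y_i/2$ in his better state. On such portfolios his risk premium is at least $c_0z^2$ for a constant $c_0>0$. For small $|z|$ this follows from $u_i''<0$, and otherwise from strict concavity and compactness. Therefore

$$-K\le m_i+\theta_i\zeta_i-c_0\zeta_i^2 .$$

Summing and using $m_1+m_2\le0$ bounds the $\zeta_i$. Each $m_i$ is then bounded below, and hence also above.

*Step 2. Fix $s\ge1$, and let the waiting trader hold $(m,\zeta)$. His scaled equilibrium payoff tends to $m+G_s(\zeta)$, and the mover's tends to $-m+F_s(\zeta)$. Convergence is uniform over equilibria and over bounded sets of $(m,\zeta)$.*

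The waiting trader can keep his portfolio, and the mover can take the position 0 and keep it. So both scaled payoffs are bounded below. By Step 1 and (10), the final allocation and both payoffs are bounded. For $s=1$ the claim now follows from (10).

Let $s\ge2$, and let $(m',\zeta')$ be the mover's equilibrium choice. Fix $L>0$. If $\zeta+\zeta'\ge L+1$, the waiting trader can sell one scaled unit in the next period and then stop. By convexity this raises $m$ by at least $C_\delta(L+1)-C_\delta(L)$, which exceeds $\lambda L$ for small $\delta$. The trade is feasible for small $\delta$ and yields at least $U_i^\delta(m+\lambda L,\zeta-1)$. For large $L$ this contradicts the upper bound on his payoff. The case $\zeta+\zeta'\le-L-1$ is symmetric. So $(m',\zeta')$ is bounded.

By induction and (10), the mover's payoff from any bounded choice $\zeta'$ is

$$-m-\tfrac12\lambda(\zeta+\zeta')^2+G_{s-1}(\zeta')+o(1).$$

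By Proposition 1 the limit is a strictly concave quadratic in $\zeta'$, and its maximizer is feasible for small $\delta$. The equilibrium choice therefore converges to this maximizer, which gives the mover's payoff. The waiting trader receives $-m'+F_{s-1}(\zeta')+o(1)$, and by (4) this tends to $m+G_s(\zeta)$.

*Step 3.* Fix a parity, with limits $V_1,V_2$, and fix $\varepsilon'>0$. Choose $T_1\ge2$ of that parity at which both quadratic payoffs exceed $V_i-\varepsilon'$. Apply Step 2 with $s=T_1$ to trader 2's initial portfolio. Apply it with $s=T_1-1$ to the portfolio that trader 1 reaches by choosing his quadratic equilibrium position. By Lemma 1, for all small $\delta$ and all $T\ge T_1$ of that parity, every equilibrium has $U_i^\delta\ge V_i-2\varepsilon'$.

By Step 1 and (10),

$$U_1^\delta+U_2^\delta=W(\zeta_{1,T},\zeta_{2,T})+o(1),$$

uniformly in $T$. Since $V_1+V_2=W^*$, for small $\delta$ each $U_i^\delta$ is within $3\varepsilon'$ of $V_i$, and $W(\zeta_{1,T},\zeta_{2,T})\ge W^*-5\varepsilon'$. The final scaled positions are thus within $O(\sqrt{\varepsilon'})$ of the maximizer $\zeta^*$ of $W$. Finally,

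$$\pi_T=p_0+\delta\lambda(\zeta_{1,T}+\zeta_{2,T})+o(\delta),\qquad \lambda(\zeta_1^*+\zeta_2^*)=\frac{\theta_1/\gamma_1+\theta_2/\gamma_2}{1/\lambda+1/\gamma_1+1/\gamma_2}.$$

Taking $\varepsilon'$ small and treating both parities completes the proof. □

*Proof of Theorem 3* Write trader $i$'s wealth as $b\log A_i$ in state 0 and $b\log B_i$ in state 1. Feasibility and the price are given by

$$A_i,B_i\ge1,\qquad A_1A_2+B_1B_2=2/\nu^2,\qquad \pi=\nu^2B_1B_2/2. \tag{11}$$

Initially all four variables equal $1/\nu$. Say that trader 1 goes *all in* if he sets $A_1=1$, and that trader 2 does so if he sets $B_2=1$.

Let $\eta\to0$. Trader 1's certainty equivalent is at most his expected wealth, and hence at most $b\log B_1+O(\eta)$. It converges to $b\log B_1$ uniformly on feasible portfolios whose wealth is bounded away from zero in both states. The same holds for trader 2 and $A_2$.

Suppose that a mover can reach a portfolio whose wealth is bounded away from zero in both states, as will be true in each case below. By going nearly all in and stopping, he secures a certainty equivalent within $o(1)$ of his all-in wealth in his favored state. On his last turn, his optimal portfolio must therefore be within $o(1)$ of the all-in portfolio.

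Now suppose that $\bar A+\bar B=2/\nu^2$, and that traders 1 and 2 are guaranteed certainty equivalents $b\log\bar B-o(1)$ and $b\log\bar A-o(1)$. At the close, $B_1B_2\ge\bar B-o(1)$ and $A_1A_2\ge\bar A-o(1)$. By (11), $\pi_T=\nu^2\bar B/2+o(1)$. It remains to find such guarantees, uniformly in $T$.

*Even $T$.* In the two-period game, each turn is the mover's last. Trader 1 goes nearly all in, so $B_1$ tends to $\bar B=2/\nu-1$. Trader 2 then does the same, so $A_2$ tends to $\bar A=2/\nu^2-\bar B$. Lemma 1 with $T_0=2$ extends these guarantees to all even $T$. The resulting price is $\nu(2-\nu)/2$.

*Odd $T\ge3$.* Any first trade satisfies $A_1+B_1=2/\nu$, so $A_1\le2/\nu-1$. Going all in during period 2 gives trader 2

$$A_2=1+\frac{2/\nu^2-2/\nu}{A_1}\ge\bar A:=\frac{2-\nu^2}{\nu(2-\nu)}.$$

He can therefore secure $b\log\bar A-o(1)$ at any horizon.

Let $x$ be trader 1's portfolio $(A_1,B_1)=(2/\nu-1,1)$. If he waits with $x$ and two periods left, trader 2 moves to within $o(1)$ of $(A_2,B_2)=(\bar A,1)$. Trader 1 can then reach $B_1=\bar B-o(1)$, where $\bar B=2/\nu^2-\bar A>1$. Lemma 1 with $T_0=3$ extends this guarantee to all odd $T\ge3$. The resulting price is $1-\nu^2\bar A/2$, as stated.

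The comparisons with $1/2$ reduce to $(1-\nu)^2>0$ and $(1-\nu)^2(2+\nu)>0$. □

*Proof of Theorem 4* Let $x=z-z^*$, $X=\sum_ix_i$ and $S=\sum_ix_i^2$. The surplus not yet realized is $\frac12(\gamma S+\lambda X^2)$, and each trade earns the mover the fall in this quantity.

*Step 1. The recursion.* We show that, with $s$ periods left and before the draw, trader $j$'s expected future gain has the form

$$\tfrac12\big[(\gamma+A)x_j^2+2Bx_jX+EX^2+FS\big].$$

The coefficients depend on $s$, and at $s=0$ we have $A=-\gamma$ and $B=E=F=0$. Define

$$P=-(A+B+F),\quad M=\lambda-B-E,\quad \alpha=\frac{M}{P+M},\quad\beta=1-\alpha,\quad K=F\alpha^2+E\beta^2.$$

If $P,M>0$, a mover $i$ facing this continuation has a strictly concave objective. He replaces $x_i$ by $-\alpha Y_i$, where $Y_i=X-x_i$. Twice trader $j$'s gain, less $\gamma x_j^2$, is then

$$Ax_j^2+2B\beta x_jY_i+KY_i^2+F(S-x_i^2)\qquad\text{if } i\ne j,$$

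$$\lambda X^2-(B+P\alpha)Y_j^2+F(S-x_j^2)\qquad\text{if } i=j.$$

Average over $i$, using

$$\sum_{i\ne j}Y_i=(n-2)X+x_j,\qquad \sum_{i\ne j}Y_i^2=(n-3)X^2+2x_jX+S-x_j^2 .$$

The form is preserved. With primes denoting values at $s+1$,

$$\begin{aligned}
nP'&=(n-1)(P+B\alpha)-B\beta-K, &\qquad nB'&=B+(n-2)B\beta+K+P\alpha,\\
nE'&=(n-3)K+E+M\alpha, & nF'&=(n-1)F+K.
\end{aligned}\tag{12}$$

The same averaging shows that the expected final loss is $\frac12(hS+gX^2)$, where $h=\gamma$ and $g=\lambda$ at $s=0$, and

$$nh'=(n-1)h+h\alpha^2+g\beta^2,\qquad ng'=(n-2)(h\alpha^2+g\beta^2). \tag{13}$$

Thus $h>0$, and $0\le g\le(n-2)h$ for $s\ge1$. Gains and loss sum to the unrealized surplus. Comparing coefficients of $S$ gives $h=P+B-(n-1)F$, so

$$F\le(P+B)/(n-1). \tag{14}$$

*Step 2. For all $s$: $P>0$; $B,E,F\ge0$; and $B+E,\,F\le\lambda/2$.*

These hold at $s=0$. If they hold at $s$, then $M\ge\lambda/2$ and $B\beta+K\le\lambda/2$. By (12), $B',E',F'\ge0$, $F'\le\lambda/2$, and

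$$n(B'+E')=(n-2)(B\beta+K)+\lambda\le n\lambda/2 .$$

Also $B\beta+E\beta^2\le M\beta=P\alpha\le P+B\alpha$, and (14) gives $F\alpha^2\le(P+B\alpha)/2$. Since $n\ge3$,

$$nP'\ge(P+B\alpha)/2>0. \tag{15}$$

So every mover's optimum is unique, and the equilibrium is unique.

*Step 3. Payoffs.* Let $L=P+B$. By (12),

$$n(L-L')=\beta(P+2B).$$

So $L$ decreases from $\gamma$, and $L'\ge L/3$. It follows that $\alpha$ is bounded away from zero. By (15), the ratios of $P$, $\beta$ and $L$ to one another are bounded. Hence $1/L'-1/L$ lies between two positive constants, and $P$, $\beta$ and $L$ all have exact order $1/s$. By (14), $A$, $B$ and $F$ are $O(1/s)$. The displayed identity in Step 2 then gives $E=\lambda/n+O(1/s)$. Evaluating at $x=-z^*$ gives the stated payoffs.

*Step 4. The exponent.* By (12), $nB'=L+F+O(s^{-2})$, while $L'-L$ and $F'-F$ are $O(s^{-2})$. Hence $(n-1)B=P+F+O(s^{-2})$. Since $M\beta=P\alpha$ and $M=(n-1)\lambda/n+O(1/s)$, we also have $E\beta=P/(n-1)+O(s^{-2})$. Put $\Lambda=(n-1)L-F$. Then

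$$\Lambda=nP+O(s^{-2})=(n-1)\lambda\beta+O(s^{-2}).$$

Using (12) once more,

$$n(\Lambda-\Lambda')=\beta\big[(n-1)(P+2B)-(1+\alpha)F+E\beta\big]=\frac{n^2}{n-1}\,\beta P\,\big(1+O(1/s)\big).$$

Therefore

$$\frac1{\Lambda'}-\frac1\Lambda=\frac{1+O(1/s)}{(n-1)^2\lambda},\qquad\text{and so}\qquad \beta=\frac{n-1}{s}+O\Big(\frac{\log s}{s^2}\Big).$$

By (13), $h'/h=1-2\beta/n+O(\beta^2)$. The error terms are summable, so $h$ has exact order $s^{-2(n-1)/n}$. Since $0\le g\le(n-2)h$, the expected loss has the same order whenever $z^*\ne0$. □
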